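# A Least-Squares Proof That Inverse Alignment Takes Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse alignment asks for scoring parameters under which given example alignments are optimal, near-optimal, or uniquely optimal. Kececioglu and Kim proved that, for rational data, the first two problems take polynomial time when the score is linear in its parameters, the parameters can be bounded, and optimal alignments can be computed in polynomial time. The third also needs next-best alignments in polynomial time. Their proof rests on the equivalence of separation and optimization.

We give a short, *self-contained* proof of the whole theorem. The algorithm is a single loop that solves a least-squares problem, realigns the examples, and records one violated inequality as either a new squared term or a new equation. The analysis uses Cramer's rule, the Cauchy–Schwarz inequality, and the growth of one determinant. All arithmetic is *exact*, and solution sets that are empty, lower-dimensional, or unbounded are handled by the same loop.

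**Keywords:** Sequence analysis, inverse parametric alignment, linear inequalities, separation algorithms, least squares.

## 1 Introduction

An alignment program is only as good as the substitution scores and gap penalties it is given. *Inverse alignment* chooses these values from data: it takes alignments that are known to be correct, and seeks parameters under which no other alignment of the same strings scores better. The main theorem of Kececioglu and Kim [12, Theorem 2] says that for linear scoring functions with bounded parameters, this takes polynomial time whenever alignment itself does, however many parameters there are.

Their argument has an easy part and a hard part. The easy part is that the desired parameters are the solutions of an exponentially large system of linear inequalities, and that an alignment algorithm can find a violated one. The hard part is getting from violated inequalities to an exact solution, for which they cite the equivalence of separation and optimization. We keep the easy part, and replace the hard part by a four-step algorithm and three short lemmas. The only algorithmic result our proof cites is that Gaussian elimination takes polynomial time.

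**Related Work.** The equivalence of separation and optimization is due to Grötschel, Lovász and Schrijver [9], Karp and Papadimitriou [11], and Padberg and Rao [14]. Yang and Zhang [17] and Ahuja and Orlin [1] used the same machinery for inverse optimization. Its standard proof [10] has two layers. The first is the ellipsoid method, with a volume estimate and an analysis of rounding errors. The second handles solution sets of volume zero, using simultaneous Diophantine approximation and lattice basis reduction. Such sets arise in inverse alignment whenever the examples force a tie between alignments with different features.

Both layers have since been simplified. The rescaling algorithms of Chubanov [5] and of Dadush, Végh and Zambelli [6] are alternatives to the ellipsoid method. Dadush, Végh and Zambelli [7] also removed Diophantine approximation, which gives the simplest earlier route to the theorem that we know. They embed the problem in a cone, run an approximate solver, extract an approximate Farkas certificate, deduce from it that some inequalities are equations, and recurse. Plain subgradient descent can also solve inverse problems exactly under a uniqueness assumption, but the bounds of Kitaoka [13] for it are in general exponential in the number of parameters.

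Our algorithm belongs to the ellipsoid family, and its ingredients have precedents. Describing an ellipsoid by a sum of quadratic terms, one for each inequality, is the idea of Burrell and Todd [2], developed further in [7]. Treating an inequality as an equation once its normal is very short in the current metric appears in [6] for explicitly listed systems. The determinant argument is standard for the second-order perceptron [4], which Sakaue [15] applied to online inverse optimization. Closest to our Lemma 3 is the distance-contraction lemma of Cai et al. [3], who combine a normalized rank-one update with Cauchy–Schwarz to bound regret.

What this paper adds is a way of combining these ideas so that the two layers become one. Each violated inequality receives a weight that is a power of two, up to a fixed cap. A single estimate then shows both that adding a quadratic term is safe, and that an inequality whose weight reaches the cap may be made an equation. The cap also bounds the determinant and the size of every stored number. No rounding analysis, lattice reduction, dual certificate, conic embedding, or recursion remains.

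**Overview.** Section 2 defines the three problems, and Section 3 writes them as linear inequalities. Section 4 proves the theorem. Section 5 gives two refinements that the proof does not need.

## 2 The Three Inverse Problems

We follow the formulation of [12]. A scoring function is *linear* in its parameters $x=(x_1,\ldots,x_p)$ if it scores each alignment $\mathcal A$ by

$$f_x(\mathcal A) \;=\; f_0(\mathcal A)+f_1(\mathcal A)\,x_1+\cdots+f_p(\mathcal A)\,x_p ,$$

where the *features* $f_j(\mathcal A)$ do not depend on $x$. Typical features are the number of gaps and the number of substitutions of each kind. Lower scores are better.

**Definition 1 (Inverse Alignment).** The input consists of example alignments $\mathcal A_1,\ldots,\mathcal A_k$, where $\mathcal A_i$ aligns the strings $\mathcal S_i$, and a *domain* for $x$ given by an explicit list of linear inequalities. The task is to find $x$ in the domain that meets the following condition for every $i$, or to report that there is none.

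- *Inverse Optimal Alignment:* $f_x(\mathcal A_i)\le f_x(\mathcal B)$ for all alignments $\mathcal B$ of $\mathcal S_i$.
- *Inverse Near-Optimal Alignment*, given $\epsilon\ge0$: $f_x(\mathcal A_i)\le(1+\epsilon)f_x(\mathcal B)$ for all alignments $\mathcal B$ of $\mathcal S_i$.
- *Inverse Unique-Optimal Alignment*, given $\delta>0$: $f_x(\mathcal A_i)+\delta\le f_x(\mathcal B)$ for all alignments $\mathcal B\ne\mathcal A_i$ of $\mathcal S_i$. □

The domain holds any bounds on the parameters, such as $0\le x\le1$. It may also be all of $\mathbb R^p$.

Time is measured in bit operations, under the conventions that are implicit in [12]. Input numbers are rational, and the input size is at least $p$. The features of any alignment of any $\mathcal S_i$ are rational, and computable in time bounded by a fixed polynomial in the input size. A *next-best* alignment is one of least score among all alignments other than the optimal one that was found; the two may tie.

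## 3 Reduction to Linear Inequalities

Call the alignments $\mathcal B$ that Definition 1 compares with $\mathcal A_i$ its *competitors*. Set $\epsilon$ or $\delta$ to zero in the problems that do not mention it. Then all three problems ask for a point of the domain that satisfies

$$(1+\epsilon)\,f_x(\mathcal B)-f_x(\mathcal A_i)-\delta \;\ge\; 0 \tag{1}$$

for every $i$ and every competitor $\mathcal B$ of $\mathcal A_i$.

Multiply each of these inequalities, and each inequality of the domain, by the product of the denominators of its coefficients. The result is a finite system $\mathcal L$ of inequalities $\ell(x)\ge0$, where

$$\ell(x)=a^{T}x+b,\qquad a\in\mathbb Z^p,\quad b\in\mathbb Z,\quad |a_1|+\cdots+|a_p|+|b|<2^L. \tag{2}$$

By our conventions, the integer $L\ge1$ can be taken to be a fixed polynomial in the input size. We identify each inequality with its function $\ell$.

A *separation algorithm* for $\mathcal L$ takes a rational point $c$, and either confirms that $c$ solves $\mathcal L$ or returns some $\ell\in\mathcal L$ with $\ell(c)<0$. Note that it returns a member of $\mathcal L$, rather than an arbitrary separating hyperplane. This is the model of [7], and it is what an alignment algorithm supplies.

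## 4 Solving the Inequalities

The first theorem below contains the difficulty. Polynomial-time solvability in this setting is known [7, 10]; our contribution is the proof.

**Theorem 1 (Solutions from Separation).** *Given $p$, $L$, and a separation algorithm for a system $\mathcal L$ of the form (2), one can find an exact solution of $\mathcal L$, or determine that none exists, with $O(p^4L^2)$ calls to the separation algorithm. The length of each query, and the time spent outside the calls, are polynomial in $p$ and $L$.*

The second is the theorem of Kececioglu and Kim, without their hypothesis that the parameters can be bounded.

**Theorem 2 (Complexity of Inverse Alignment).** *Under the conventions of Section 2, suppose the scoring function is linear in its parameters, and an optimal alignment can be computed in polynomial time for any rational parameter values in the domain. Then Inverse Optimal and Near-Optimal Alignment take polynomial time. If a next-best alignment can also be computed in polynomial time, the same holds for Inverse Unique-Optimal Alignment.*

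We prove Theorem 1 first, and then derive Theorem 2. Write $\|\cdot\|$ for the Euclidean norm, and fix

$$K:=p(L+1),\qquad D:=2^K,\qquad N:=64\,pK .$$

Every $\ell\in\mathcal L$ has $\|a\|\le D$ and $|b|\le D$. Since $K\ge\max\{p,2\}$, we also have $N\le64K^2<32^K=D^5$.

**A Target Solution.** We begin with a standard consequence of Cramer's rule. The point it provides is used only in the analysis.

**Lemma 1.** *If $\mathcal L$ has a solution, it has a solution $u$ such that $\|u\|\le D$, and for each $\ell\in\mathcal L$ either $\ell(u)=0$ or $\ell(u)>1/D$.*

*Proof.* Take a solution $y$ at which as many members of $\mathcal L$ vanish as possible, and let $W$ be the affine space on which those members vanish. Every point of $W$ is a solution. Otherwise, moving from $y$ toward a point of $W$ that is not, we would reach a solution at which one more member vanishes.

Describe $W$ by $r\le p$ of these equations that are linearly independent. Choose $r$ independent columns, set the other variables to zero, and solve. By Cramer's rule this gives a point $u=z/m$ of $W$, with $z$ an integer vector and $m$ a positive integer. A determinant is bounded in absolute value by the product of the absolute sums of its rows, so $m$ and all $|z_j|$ are less than $2^{pL}$. (If $r=0$, take $z=0$ and $m=1$.) Hence $\|u\|\le\sqrt p\,2^{pL}\le D$, and each $\ell(u)$ is a nonnegative integer multiple of $1/m>1/D$. □

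**The Algorithm.** We maintain an affine space $V$ and a quadratic polynomial $q$. Throughout, $M$ denotes the symmetric matrix for which $x^TMx$ is the degree-two part of $q$.

1. Start with $V:=\mathbb R^p$ and $q(x):=\|x\|^2/D^2$.
2. If $V$ is empty, report that there is no solution and halt. Otherwise compute the point $c$ that minimizes $q$ on $V$, and call the separation algorithm on $c$. If $c$ is a solution, output it and halt.
3. Let $\ell(x)=a^Tx+b$ be the member returned, so $\ell(c)<0$. Let the *weight* $w$ be the first number in the sequence $D,\,D/2,\,D/4,\ldots$ for which
$$w^2\,a^TM^{-1}a\;\le\;1/N. \tag{3}$$
4. If $w=D$, *restrict:* replace $V$ by $\{x\in V:\ell(x)=0\}$. If $w<D$, *add:* replace $q$ by $q+(w\ell)^2-w\ell$. Return to Step 2.

An addition changes $M$ to $M+w^2aa^T$. So the eigenvalues of $M$ are always at least $1/D^2$, and both $c$ and $M^{-1}$ are well defined. Since $(w\ell)^2-w\ell=(w\ell-\frac12)^2-\frac14$, Step 2 is a least-squares fit that asks every added inequality to have weighted slack $\frac12$.

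**Counting the Rounds.** The next lemma holds whether or not $\mathcal L$ has a solution.

**Lemma 2.** *The algorithm makes at most $p+1$ restrictions and fewer than $N^2$ additions.*

*Proof.* A restriction removes $c$ from $V$, so it lowers the dimension of $V$ or makes $V$ empty. This happens at most $p+1$ times.

In an addition, the weight $2w$ failed test (3). So $\det M$ is multiplied by

$$\frac{\det(M+w^2aa^T)}{\det M}\;=\;1+w^2a^TM^{-1}a\;>\;1+\frac1{4N}.$$

The matrix $D^2M$ starts as the identity, and $(1+\frac1{4N})^{4N}\ge2$. After $N^2$ additions we would therefore have

$$\det(D^2M)\;\ge\;2^{N/4}\;=\;D^{16p}.$$

But an addition raises the largest eigenvalue of $D^2M$ by at most $D^2w^2\|a\|^2\le D^6/4$. All $p$ eigenvalues would then be at most $1+N^2D^6/4<D^{16}$, a contradiction. □

**Keeping the Target.** The key point is that the weighted slack $w\ell(u)$ always lies between $0$ and $1$.

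**Lemma 3.** *If $\mathcal L$ has a solution, the point $u$ of Lemma 1 always remains in $V$.*

*Proof.* We show by induction on the rounds that, when $t$ additions have been made,

$$u\in V,\qquad q(u)\le1,\qquad q(x)\ge-\frac{t}{4N}\ \text{ for all }x\in V. \tag{4}$$

This holds after Step 1. Suppose it holds at the start of a round that reaches Step 4. Because $c$ minimizes $q$ on $V$, every $x\in V$ satisfies

$$s(x)\;:=\;q(x)-q(c)\;=\;(x-c)^TM(x-c).$$

Using $\ell(c)<0$, then Cauchy–Schwarz, and then (3), we get for all $x\in V$

$$w\ell(x)\;\le\;w\,a^T(x-c)\;\le\;\sqrt{w^2a^TM^{-1}a}\,\sqrt{s(x)}\;\le\;\sqrt{s(x)/N}. \tag{5}$$

Lemma 2 gives $t<N^2$, so (4) gives $s(u)\le1+N/4\le N$. As $u$ is a solution, (5) yields

$$0\;\le\;w\ell(u)\;\le\;1. \tag{6}$$

If the round restricts, then $w=D$, so $\ell(u)\le1/D$. By Lemma 1, $\ell(u)=0$. Thus $u$ stays in $V$, and (4) persists because $q$ is unchanged.

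If the round adds, then (6) shows that the new term $(w\ell)^2-w\ell$ is at most zero at $u$. So $q(u)$ does not increase. By (5), the new polynomial's value at any $x\in V$ is at least

$$q(x)-w\ell(x)\;\ge\;q(c)+s(x)-\sqrt{s(x)/N}\;\ge\;q(c)-\frac1{4N},$$

where the last step completes the square in $\sqrt{s(x)}$. This proves (4) with $t+1$ in place of $t$. □

**Proof of Theorem 1.** By Lemma 2 the algorithm halts after $O(N^2)=O(p^4L^2)$ rounds. Any point it outputs has been confirmed by the separation algorithm. By Lemma 3, it reports that there is no solution only when this is true.

It remains to bound the cost of a round. Since $a^TM^{-1}a\le D^2\|a\|^2\le D^4$, the weight $D^{-5}$ passes test (3). So Step 3 tries $O(K)$ weights, and $w$ is a power of two between $D^{-5}$ and $D$. As there are fewer than $N^2<D^{10}$ additions, $D^{10}q$ always has integer coefficients of $O(K)$ bits. The space $V$ is stored as a system $Ex=e$ of at most $p+1$ equations taken directly from $\mathcal L$.

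In Step 2 we solve the linear equations

$$Ex=e,\qquad \nabla q(x)=E^Ty$$

for $x$ and $y$. They are solvable exactly when $V$ is nonempty, and then $x=c$. Computing $M^{-1}a$ in Step 3 means solving one more linear system. Both systems have $O(p)$ equations and unknowns, with coefficients of $O(K)$ bits. Gaussian elimination solves a rational linear system, or finds it inconsistent, in time polynomial in its length [8]. So the time for a round, and the length of $c$, are polynomial in $p$ and $L$. □

Notice that the coordinates of $c$ never enter $q$ or $V$. They serve only to select $\ell$, which is why nothing has to be rounded.

**Proof of Theorem 2.** By Theorem 1, it suffices to give a polynomial-time separation algorithm for the system of Section 3. We use the one from [12].

Given $c$, first test the inequalities of the domain, and return a violated one if there is any. Otherwise find, for each $i$, a competitor $\mathcal B_i$ of $\mathcal A_i$ with least score under $f_c$. For the optimal and near-optimal problems, this is an optimal alignment of $\mathcal S_i$. For the unique-optimal problem, compute an optimal alignment, and if it equals $\mathcal A_i$ take a next-best alignment instead. An example with no competitors is skipped.

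Among the competitors of $\mathcal A_i$, the alignment $\mathcal B_i$ minimizes the left side of (1) at $x=c$. So if (1) holds for each $\mathcal B_i$, then $c$ solves $\mathcal L$. If it fails for some $\mathcal B_i$, return that inequality in the form (2). This takes at most $2k$ alignment computations, each on parameter values of polynomial length. □

The same proof covers similarity scores that are maximized, on replacing $f$ by $-f$. For near-optimality, note that the factor $1+\epsilon$ in (1) may be any nonnegative rational.

## 5 Two Refinements

**Adding an Objective Function.** Kececioglu and Kim also observe that a linear objective can select among the solutions. This too follows from Theorem 1, by the usual bisection. Suppose the solution set is nonempty and bounded, and we wish to minimize $g^Tx$ for an integer vector $g$. The minimum $\beta^*$ is attained at a vertex. By the estimate in the proof of Lemma 1, it is a fraction with denominator less than $D$, and $|\beta^*|\le D\|g\|$.

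For rational $\beta$, we can decide whether $\beta^*\le\beta$ by appending $\beta-g^Tx\ge0$ to the system and applying Theorem 1, with a suitably larger $L$ for that run. Polynomially many bisection steps give a rational $\alpha$ with $|\alpha-\beta^*|<1/(2D^2)$. At most one fraction with denominator at most $D$ is this close to $\alpha$, and the continued fraction algorithm finds it in polynomial time [16, Section 6.1]. A last run with $\beta=\beta^*$ returns an exact minimizer.

**Reducing the Number of Rounds.** One extra rule lowers the number of calls in Theorem 1 to $O(p^3L)$, which matches the bound given in [7] for integer data. Take $N:=8p$, and *replace $q$ by $q/2$ after each block of $N^2$ additions*.

For correctness, let $t$ count the additions in the current block, and change the last part of (4) to $q(x)\ge-N/4-t/(4N)$. At the end of a block this bound is $-N/2$, and halving restores it to $-N/4$. Halving also preserves $q(u)\le1$. We still have $s(u)\le1+N/2\le N$, so the rest of the proof of Lemma 3 is unchanged.

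For the count, a block together with its halving multiplies $\det M$ by at least $2^{N/4}2^{-p}=2^p$. The block adds at most $N^2D^6/4$ to the largest eigenvalue of $D^2M$, so by induction that eigenvalue is at most $N^2D^6$ after every halving. The number $h$ of halvings thus satisfies $2^{ph}\le(N^2D^6)^p$. This gives $h=O(K)$, and $O(N^2K)=O(p^3L)$ rounds in all. Finally, the eigenvalues of $M$ stay at least $2^{-h}/D^2$, so the weights and the coefficients of $q$ still have $O(K)$ bits.

## 6 Conclusion

The complexity theorem for inverse alignment follows from one least-squares loop in exact arithmetic. Like the original proof, this one uses nothing specific to strings. It applies to any optimization problem that is solvable in polynomial time and whose objective is linear in its parameters, under the same conventions on rational data.

We chose the constants to keep the proof short, and make no claim about speed in practice. Can weights chosen adaptively make the loop competitive with the cutting-plane implementation of [12]? Can a linear objective be optimized exactly within the same loop, without bisection?
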